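# How many equations does affine FR miss after $k$ rounds of Chvátal–Gomory cuts?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Affine FR, the facial reduction algorithm of Hu and Yang, reduces a semidefinite programming (SDP) relaxation of a nonempty binary set $F=P\cap\{0,1\}^n$ by using the affine hull of a rational polytope $P\subseteq[0,1]^n$. It misses $\dim P-\dim F$ valid equations. We determine, up to constant factors, how fast this number falls in the worst case when $P$ is tightened by Chvátal–Gomory cuts. After $k$ rounds, $O(n^2/k)$ equations are missed, and this is sharp for $n\le k\le\lambda n^2$, where $\lambda>0$ is an absolute constant. If $\dim P=r$ and $\dim F=d$, then the worst-case number of rounds until fewer than $h$ equations are missed is $r+\Theta(d^2/h)$ for $1\le h\le\min\{\lambda d,\,r-d\}$.

**Key Words:** facial reduction, affine hull, Slater's condition, Chvátal–Gomory closure, covering numbers

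## 1 Introduction

We study how quickly cutting planes improve affine FR, a preprocessing method for SDP relaxations of binary programs introduced by Hu and Yang [12].

SDP relaxations of a binary set $F$ often fail Slater's condition, and facial reduction [4] is the standard remedy. Tunçel [16] showed that the affine hull of $F$ suffices to restore the condition, but computing this hull is NP-hard. Affine FR uses the affine hull of a linear programming relaxation $P$ instead. Each independent equation that holds on $F$ but not on $P$ leaves one unnecessary row and column in the matrix variable. Later work compares polyhedral face identification with partial facial reduction [10], and computes $\operatorname{aff}F$ from feasible solutions [11].

Hu and Yang motivate their method by a count: $\operatorname{aff}F$ needs at most $n$ equations, whereas $\operatorname{conv}F$ may need exponentially many inequalities. This suggests a question. *When $P$ is tightened round by round with Chvátal–Gomory (CG) cuts, do the equations of $F$ appear earlier than its facets, and at what rate?*

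For the convex hull, the worst case is known. Bockmayr et al. [3] gave the first polynomial bound on the number of rounds, and Eisenbrand and Schulz [9] improved it to $O(n^2\log n)$. Rothvoß and Sanità [13] proved a lower bound of $\Omega(n^2)$, which Del Pia [7] recently matched. For the affine hull, the closest work is by Averkov et al. [1]. They consider general rational polyhedra whose integer hull is not full-dimensional, and show that the time to reach its affine hull can be bounded independently of the relaxation exactly when the integer hull has a relative interior integer point. These results concern the time at which the process ends. Affine FR gains from every equation found along the way, so we need the dimensions of the intermediate closures.

For rational $P\subseteq[0,1]^n$ with $F\neq\emptyset$, we prove the following.

- **Rate.** After $k$ rounds, affine FR misses $O(n^2/k)$ equations. For fixed $\varepsilon>0$, a linear number of rounds therefore brings the matrix order within $\varepsilon n$ of $\dim F+1$.
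- **Sharpness.** For each $h$ up to a small constant times $n$, there is a polytope with $4h$ constraints besides the variable bounds that hides at least $h$ equations for $\Omega(n^2/h)$ rounds.
- **Dependence on the dimensions.** Let $\dim P=r$, $\dim F=d$ and $1\le h\le r-d$. The worst-case number of rounds until fewer than $h$ equations are missed is $\Theta(r+d^2/h)$, whatever the ambient dimension. It is $r+\Theta(d^2/h)$ when $h$ is at most a small constant times $d$.

Thus all but $\varepsilon n$ equations do appear early, but the last one can take as many rounds, up to a constant factor, as the whole convex hull.

## 2 Preliminaries

Logarithms are to base 2, and $\mathbf 1$ is an all-ones vector. For a nonempty compact set $X$, put $\sigma_X(c):=\max_{x\in X}c^Tx$. All implied constants are absolute.

### 2.1 SDP relaxations and affine FR

**Assumption 2.1.** *$P\subseteq[0,1]^n$ is a rational polytope, and $F:=P\cap\{0,1\}^n$ is nonempty.*

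Write $\tilde x=(1,x)\in\mathbb R^{n+1}$. An *SDP relaxation* of $F$ is a subset of $\mathbb S^{n+1}_+$, defined by finitely many linear constraints, that contains $\tilde x\tilde x^T$ for every $x\in F$. Affine FR takes a matrix $V$ whose columns form a basis of $\operatorname{span}\{\tilde x\mid x\in P\}$, and substitutes $Y=VRV^T$ with $R\succeq0$. The new variable has order $\dim P+1$, while the smallest face of $\mathbb S^{n+1}_+$ containing the lifted points has order $\dim F+1$. We call the difference

$$\operatorname{def}(P):=\dim P-\dim F$$

the *defect* of $P$. Sufficiency in the next lemma is from [16] and [12].

**Lemma 2.1.** *Affine FR restores Slater's condition for every SDP relaxation of $F$ if and only if $\operatorname{def}(P)=0$.*

*Proof.* The average of the lifted points is feasible and has rank $\dim F+1$. If the defect is zero, it corresponds to a positive definite $R$. Otherwise, choose $u$ with $u^T\tilde x=0$ on $F$ and $V^Tu\ne0$. In any relaxation with the valid constraint $u^TYu=0$, every feasible $R$ is singular. □

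### 2.2 Chvátal–Gomory cuts

The *CG closure* [5] of a nonempty rational polytope $R\subseteq\mathbb R^n$ is

$$R^{(1)}:=\{x\mid c^Tx\le\lfloor\sigma_R(c)\rfloor\text{ for all }c\in\mathbb Z^n\}.$$

The closure of the empty set is empty. Put $R^{(0)}:=R$ and $R^{(k+1)}:=(R^{(k)})^{(1)}$. We use two classical results. For the first, see [15, Chapter 23].

**Lemma 2.2.** *The sets $R^{(k)}$ form a decreasing sequence of rational polytopes with the same integer points. If $G$ is a face of $R$, then $G^{(k)}=R^{(k)}\cap G$.*

Let $M_j$ be the set of points in $\{0,\frac12,1\}^m$ with exactly $j$ entries equal to $\frac12$.

**Lemma 2.3** (Chvátal, Cook and Hartmann [6]). *Let $x$ be an integer vector, possibly of length zero. If $R\supseteq\{x\}\times M_1$, then $R^{(j-1)}\supseteq\{x\}\times M_j$ for $1\le j\le m$.*

*Proof.* Assume the claim for some $j<m$. Let $q\in\{x\}\times M_{j+1}$, and let $c$ be an integer vector. By convexity $q\in R^{(j-1)}$, so $q$ satisfies the cut for $c$ if $c^Tq$ is an integer. Otherwise $c^Tq+\frac12$ is an integer, and $c$ is nonzero on a fractional coordinate of $q$. Rounding that coordinate suitably gives a point of $R^{(j-1)}$ of value at least $c^Tq+\frac12$. So $q$ satisfies the cut in this case too. □

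### 2.3 Lattices and coverings

**Lemma 2.4.** *Let $E\subseteq\mathbb R^s$ be the kernel of an $(s-h)\times s$ matrix $U$ of full row rank with entries in $\{0,\pm1\}$. If an origin-symmetric convex body $B$ in $E$ contains no nonzero integer point, then $\operatorname{vol}_h(B)\le2^hs^{(s-h)/2}$.*

*Proof.* The lattice $E\cap\mathbb Z^s$ has determinant at most $\sqrt{\det UU^T}$, see [14, Chapter I]. Apply Hadamard's inequality and Minkowski's convex body theorem. □

For nonempty $X,Y\subseteq E$, let $\operatorname{cov}(X,Y)$ be the least number of translates of $Y$ in $E$ that cover $X$. It is unchanged when both sets are scaled by the same positive factor, and

$$\operatorname{cov}(X,Z)\le\operatorname{cov}(X,Y)\operatorname{cov}(Y,Z).\tag{1}$$

## 3 Affine FR with cutting planes

Applied to $P^{(k)}$, affine FR returns a matrix variable of order $\dim F+1+\operatorname{def}(P^{(k)})$.

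**Example 3.1.** *Let $P=\{x\in[0,1]^3\mid 1\le2(x_1+x_2+x_3)\le3\}$. Then $F$ consists of the three unit vectors, the defect is one, and affine FR makes no reduction. One round of cuts gives $x_1+x_2+x_3=1$, and the matrix order drops from 4 to 3.*

For an integer $h\ge1$, define

$$\kappa_h(P):=\min\{k\ge0\mid\operatorname{def}(P^{(k)})<h\}.$$

Let $\kappa(r,d,h)$ be the supremum of $\kappa_h(P)$ over all $n$ and all $P$ satisfying Assumption 2.1 with $\dim P=r$ and $\dim F=d$. We fix $\lambda:=2^{-60}$ and make no attempt to optimize constants.

**Theorem 3.1.** *For all integers $d\ge0$, $h\ge1$ and $r\ge d+h$,*

$$\kappa(r,d,h)=\Theta\!\left(r+\frac{d^2}{h}\right).$$

*If in addition $h\le\lambda d$, then*

$$r+\lambda\frac{d^2}{h}\le\kappa(r,d,h)\le r+6400\frac{d^2}{h}.$$

*Proof.* Proposition 4.1 gives $\kappa_h(P)\le r+6400d^2/h$ for $h\le d$. For $h>d$ it gives $\kappa_h(P)\le\kappa_{d+1}(P)\le r+6400(d+1)=O(r)$. The lower bounds follow from Proposition 5.1, since $d^2/h\le r/\lambda$ when $h>\lambda d$. □

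**Theorem 3.2.** *For all $n,k\ge1$,*

$$\left\lfloor\lambda\min\left\{n,\frac{n^2}{k}\right\}\right\rfloor\le\max_P\ \operatorname{def}(P^{(k)})\le\min\left\{n,\ 1601\frac{n^2}{k}\right\},$$

*where $P$ ranges over the polytopes in $[0,1]^n$ satisfying Assumption 2.1.*

*Proof.* Suppose $h:=\operatorname{def}(P^{(k)})\ge1$. Then $\dim F+h\le n$, and Proposition 4.1 gives $k<\kappa_h(P)\le n+1600n^2/h\le1601n^2/h$. For the lower bound, apply Proposition 5.2 with $h$ equal to the left-hand side, if it is positive. □

Table 1 compares these bounds with the known ones.

| Goal | Worst-case rounds in $[0,1]^n$ | Source |
|---|---|---|
| $P^{(k)}=\emptyset$, when $F=\emptyset$ | $n$ | [3, 6] |
| $P^{(k)}=\operatorname{conv}F$ | $\Theta(n^2)$ | [7, 13] |
| $\operatorname{aff}P^{(k)}=\operatorname{aff}F$ | $\Theta(n^2)$ | upper bound [7], lower bound here |
| $\operatorname{def}(P^{(k)})<h$, for $1\le h\le n$ | $\Theta(n^2/h)$ | Theorem 3.1 |

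Table 1: Rounds of CG cuts needed for different goals.

We add three comments.

- The bounds for an arbitrary single inequality in [7, 9] contain a term of order $n^2$. The factor $1/h$ comes from treating a space of equations at once.
- The polytope of [13] has a full-dimensional integer hull, so its defect is zero from the start. Taking a product of $h$ hard instances with $n/h$ variables each would give only $(n/h)^2$ rounds. To reach $n^2/h$, we couple the instances through an expander.
- The upper bound does not give an efficient algorithm, since membership in the CG closure is coNP-hard for general rational polyhedra [8]. The lower bound applies to every procedure that adds only CG cuts of rank at most $k$, since its output contains $P^{(k)}$.

## 4 The upper bound

**Proposition 4.1.** *Let $P$ satisfy Assumption 2.1, with $\dim P=r$ and $\dim F=d$. For every $h\ge1$,*

$$\kappa_h(P)\le r+1600\frac{(d+h)^2}{h}.$$

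Section 4.1 adapts the face induction and the approximation of normal vectors used by Eisenbrand and Schulz [9]. Del Pia [7] removed their logarithmic factor by choosing the scale of each approximation freely. Section 4.2 uses the freedom in both scale and direction, through a recursion for covering numbers.

### 4.1 A sequence that depends only on $F$

Put $Q_0:=[0,1]^n$. For $t\ge1$, call $(c,\beta)\in\mathbb Z^n\times\mathbb Z$ *admissible at step $t$* if $\sigma_F(c)\le\beta$ and $\sigma_{Q_{t-1}}(c)\le\beta+1$. Define

$$Q_t:=\{x\in Q_{t-1}\mid c^Tx\le\beta\text{ for all }(c,\beta)\text{ admissible at step }t\}.$$

These are compact convex sets containing $F$.

**Lemma 4.1.** *Let $r,t\ge0$. If $R\subseteq[0,1]^n$ is a rational polytope of dimension at most $r$ whose integer points lie in $F$, then $R^{(r+2t)}\subseteq Q_t$.*

*Proof.* We use induction on $r+t$, and for $t\ge1$ we also prove that

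$$c^Tx<\beta+1\text{ on }R^{(r+2t-1)}\quad\text{for all }(c,\beta)\text{ admissible at step }t.\tag{2}$$

The inclusion is trivial for $t=0$. For $t\ge1$, it follows from (2), one more round of cuts, and the inclusion for $t-1$. It remains to prove (2).

If $R$ has at most one point, then $R^{(1)}\subseteq F$ and (2) holds. Otherwise some coordinate $x_i$ is not constant on $R$. The faces $G_a:=\{x\in R\mid x_i=a\}$, $a\in\{0,1\}$, then have dimension at most $r-1$.

Put $S:=R^{(r+2t-2)}$. By induction $S\subseteq Q_{t-1}$, so $c^Tx\le\beta+1$ is valid for $S$. Let $G$ be the possibly empty face on which it is tight. By Lemma 2.2, $S\cap G_a=G_a^{((r-1)+2t-1)}$, and (2) for $G_a$ shows that this set misses $G$. Hence $0<x_i<1$ on $G$, and so $G^{(1)}=\emptyset$. Lemma 2.2 gives $S^{(1)}\cap G=\emptyset$, which is (2). □

Define the gap $g_t(c):=\sigma_{Q_t}(c)-\sigma_F(c)$. It is nonnegative, positively homogeneous in $c$, and nonincreasing in $t$.

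**Lemma 4.2.** *We have $g_0(c)\le\|c\|_1$. If $c\in\mathbb R^n$ is within $\ell_1$-distance $\delta\ge0$ of $\mathbb Z^n$, then $g_{t+\tau}(c)\le\delta$ for every integer $\tau\ge g_t(c)+\delta$.*

*Proof.* Let $x$ maximize $c$ over $Q_t$, and let $x'$ maximize $c'$ over $F$. Then

$$g_t(c)-g_t(c')\le(c-c')^T(x-x')\le\|c-c'\|_1.\tag{3}$$

Taking $c'=0$ proves the first claim.

If $u\in\mathbb Z^n$ and $g_t(u)\le j$ for an integer $j\ge1$, then $(u,\sigma_F(u)+j-1)$ is admissible at step $t+1$. Thus $g_{t+1}(u)\le j-1$. Now choose $u\in\mathbb Z^n$ with $\|u-c\|_1\le\delta$. By (3) we have $g_t(u)\le\tau$, so $g_{t+\tau}(u)=0$. A second use of (3) finishes the proof. □

### 4.2 A recursion for covering numbers

In this subsection, $E\subseteq\mathbb R^s$ is a subspace of dimension $h\ge1$ as in Lemma 2.4. We consider seminorms $N_0\ge N_1\ge\cdots$ on $E$ with two properties.

- **(N1)** $N_0(c)\le\|c\|_1$ for all $c\in E$.
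- **(N2)** If $c\in E$ is within $\ell_1$-distance $\delta\ge0$ of $\mathbb Z^s$, then $N_{t+\tau}(c)\le\delta$ for every integer $\tau\ge N_t(c)+\delta$.

The unit balls $B_t:=\{c\in E\mid N_t(c)\le1\}$ increase with $t$. We show that they become unbounded within $O(s^2/h)$ steps.

Let $\pi:\mathbb R^s\to\mathbb R^s/\mathbb Z^s$ be the quotient map. For $0<\delta\le s$ and nonempty $X\subseteq E$, let $\mu_\delta(X)$ be the Haar probability measure of the open set $\pi\big(\delta X+(0,\delta/s)^s\big)$. The function $\mu_\delta$ is monotone and translation invariant, and

$$(\delta/s)^s\le\mu_\delta(X)\le1,\qquad\mu_\delta(X)\le\operatorname{cov}(X,Y)\,\mu_\delta(Y).\tag{4}$$

The next lemma says that the balls can grow slowly only if dilating them covers much more of the torus.

**Lemma 4.3.** *Let $L\ge1$ and $0<\delta\le s$, and let $\tau\ge9L\delta$ be an integer. Then*

$$\operatorname{cov}(LB_t,B_{t+\tau})\le\frac{\mu_\delta(4LB_t)}{\mu_\delta(B_t)}.$$

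*Proof.* Let $p_1,\dots,p_m\in3LB_t$ satisfy $N_{t+\tau}(p_i-p_j)>3$ for $i\ne j$. We claim that the sets $\pi\big(\delta(p_i+B_t)+(0,\delta/s)^s\big)$ are disjoint.

If two of them meet, there are $q,q'\in B_t$ such that $c:=\delta(p_i-p_j+q-q')$ is within $\ell_1$-distance $\delta$ of $\mathbb Z^s$. Since $N_t(c)+\delta\le(6L+3)\delta\le\tau$, property (N2) gives $N_{t+\tau}(c)\le\delta$. Then $N_{t+\tau}(p_i-p_j)\le3$, a contradiction.

As $p_i+B_t\subseteq4LB_t$, it follows that $m\,\mu_\delta(B_t)\le\mu_\delta(4LB_t)$. For a family with $m$ as large as possible, the sets $p_i+3B_{t+\tau}$ cover $3LB_t$. Scaling by $1/3$ gives the result. □

For $i\ge0$, set

$$L_i:=4\cdot2^{2^i},\qquad\delta_i:=s\,2^{1-i-2^i},\qquad\tau_i:=\lceil72s\,2^{-i}\rceil.$$

These numbers satisfy

$$\delta_0=s,\qquad4L_{i+1}=L_i^2,\qquad\tau_i\ge9L_i\delta_i,\qquad\log(s/\delta_i)\le2^{i+1}.$$

Define

$$D_i(t):=\log\operatorname{cov}(L_iB_t,B_{t+\tau_i})\ge0,\qquad S_i:=\sum_{t\ge0}D_i(t).$$

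Thus $D_i(t)$ measures how far the ball falls short of growing by the factor $L_i$ in $\tau_i$ steps.

**Lemma 4.4.** *If $2^I\le2s$, then $S_I\le640s^2\,2^I$.*

*Proof.* Since $\mu_s\equiv1$, Lemma 4.3 gives $S_0=0$.

Fix $i<I$, and put $\psi(t):=\log\mu_{\delta_{i+1}}(B_t)$. By Lemma 4.3, then (4), and then (1),

$$\begin{aligned}
D_{i+1}(t)&\le\log\mu_{\delta_{i+1}}(L_i^2B_t)-\psi(t)\\
&\le\log\operatorname{cov}(L_i^2B_t,B_{t+2\tau_i})+\psi(t+2\tau_i)-\psi(t)\\
&\le D_i(t)+D_i(t+\tau_i)+\psi(t+2\tau_i)-\psi(t).
\end{aligned}$$

The function $\psi$ is nondecreasing, with values in $[-s2^{i+2},0]$. When we sum over $t$, each increment $\psi(t+1)-\psi(t)$ is counted at most $2\tau_i$ times. Hence $S_{i+1}\le2S_i+2\tau_i\,s2^{i+2}$, that is,

$$2^{-(i+1)}S_{i+1}\le2^{-i}S_i+4s\tau_i.$$

For $i<I$ we have $\tau_i\le80s\,2^{-i}$. Summing over $i$ gives $2^{-I}S_I\le4s\cdot160s$. □

**Lemma 4.5.** *For $t=\lfloor800s^2/h\rfloor$, the seminorm $N_t$ vanishes at a nonzero vector of $E$.*

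*Proof.* Suppose that $N_{T+1}$ is a norm, where $T\ge0$. Then $B_0,\dots,B_T$ are convex bodies in $E$. Put $\phi(t):=\log\operatorname{vol}_h(B_t)$ for $t\le T$.

By (N2) with $\delta=0$ and $\tau=1$, the body $B_T$ contains no nonzero integer point, so Lemma 2.4 bounds its volume. By (N1), $B_0$ contains the Euclidean ball of radius $s^{-1/2}$ in $E$, and hence an $h$-dimensional cube of side $2/s$. Therefore

$$\phi(T)-\phi(0)\le\tfrac{s+h}{2}\log s\le s^2.$$

Choose $I$ with $s\le2^I<2s$, so that $\tau_I\le72$. Comparing volumes gives

$$h2^I\le h\log L_I\le D_I(t)+\phi(t+\tau_I)-\phi(t)\qquad(0\le t\le T-\tau_I).$$

Summing over $t$ and applying Lemma 4.4, we obtain

$$(T-71)\,h2^I\le640s^2\,2^I+72s^2.$$

This also holds trivially if $T<\tau_I$. Since $s^2/h\ge1$, we conclude that $T+1\le784s^2/h<\lfloor800s^2/h\rfloor$. □

### 4.3 From seminorms to equations

*Proof of Proposition 4.1.* Put $s:=d+h$ and $T:=\lfloor800s^2/h\rfloor$. By Lemma 4.1, it suffices to show that $\dim Q_T<s$. Suppose not.

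Choose a set $J_0$ of $d$ coordinates on which the projection of $F$ is full-dimensional. These coordinates are linearly independent on the direction space of $\operatorname{aff}Q_T$. Extend $J_0$ to a set $J$ of $s$ coordinates with the same property. The projection of $Q_T$ to $\mathbb R^J$ is then full-dimensional, and that of $F$ has dimension $d$.

Let $E\subseteq\mathbb R^J$ consist of the vectors $c$ supported on $J$ for which $c^Tx$ is constant on $F$. It is the kernel of a $d\times s$ matrix whose rows are linearly independent differences of binary vectors. Fix $x^0\in F$. For $c\in E$, put

$$N_t(c):=\max\{g_t(c),g_t(-c)\}=\max_{x\in Q_t}|c^T(x-x^0)|.$$

These seminorms satisfy (N1) and (N2) by Lemma 4.2. Lemma 4.5 gives a nonzero $c$, supported on $J$, such that $c^Tx$ is constant on $Q_T$. This contradicts the choice of $J$. □

**Remark 4.1.** The argument also gives a dimension-sensitive form of the bound in [7], with a worse constant: $P^{(k)}=\operatorname{conv}F$ for $k=r+1600(d+1)^2$. Indeed, for $T=800(d+1)^2$, the case $h=1$ gives $Q_T\subseteq\operatorname{aff}F$. Each facet of $\operatorname{conv}F$ has a normal $c$ supported on $J_0$, and $\mathbb Rc$ is a subspace as in Lemma 2.4 with $s=d$ and $h=1$. On this line, the function $u\mapsto\max\{g_t(u),g_t(-u)\}$ is a seminorm. Lemmas 4.2 and 4.5 give $g_T(c)=0$, so $Q_T=\operatorname{conv}F$.

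## 5 The lower bound

We keep a small cube inside the closures by showing that each round shrinks it only slightly. This follows the strategy of Rothvoß and Sanità [13], who track a single fractional point. The combination of random coefficients with powers of two is also theirs. The additional task here is to make every nonzero combination of $h$ equations hard at the same time.

Throughout this section, $h\ge1$ and $b\ge2^{48}$ are integers, and $\alpha:=2^{-20}$.

### 5.1 Two random constructions

**Lemma 5.1.** *There are integers $a_1,\dots,a_{64b}\in[0,2^b)$ such that*

$$\sum_j\operatorname{dist}(ya_j,\mathbb Z)\ge b\qquad\text{whenever }2^{-b}\le|y|\le\tfrac12.$$

*Proof.* By symmetry, assume $y>0$. Choose the $a_j$ independently and uniformly, and let $f(y)$ be the average of the numbers $\cos(2\pi ya_j)$. Summing a geometric series gives

$$\mathbb Ef(y)\le\frac1{2^b\sin\pi y}\le\frac12\qquad(2^{-b}\le y\le\tfrac12).$$

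By Hoeffding's inequality, $\Pr[f(y)>\frac34]\le e^{-2b}$. The interval contains at most $2^{b+5}$ multiples of $2^{-b-6}$, so for some choice of the $a_j$ we have $f\le\frac34$ at all of them. As $f$ is $2\pi2^b$-Lipschitz, $f\le\frac78$ on the whole interval. Finally, $1-\cos2\pi\theta\le2\pi\operatorname{dist}(\theta,\mathbb Z)$, so the sum in the lemma is at least $8b/(2\pi)\ge b$. □

The next lemma is a form of the $\ell_1$ property of expanders due to Berinde et al. [2]. We include a proof for our parameters.

**Lemma 5.2.** *There is a nonnegative integer $h\times2h$ matrix $H$, with all column sums equal to 8, such that*

$$\|y\|_1\le3\sum_{i\notin S}|y_i|+\|Hy\|_1$$

*for every $y\in\mathbb R^{2h}$ and every index set $S$ with $|S|\le\alpha h$.*

*Proof.* For each column, draw eight rows independently and uniformly, and let $H$ record the multiplicities. If $j$ columns meet fewer than $6j$ rows, then at least $2j$ of their $8j$ draws repeat an earlier one. The probability that this happens for some set of $j\le\alpha h$ columns is at most

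$$\sum_{1\le j\le\alpha h}\Big(\frac{2eh}{j}\Big)^j2^{8j}\Big(\frac{8j}{h}\Big)^{2j}\le\sum_{j\ge1}\Big(\frac e{32}\Big)^j<1.$$

Fix an outcome in which it does not happen.

Let $y_S$ agree with $y$ on $S$ and vanish elsewhere. List the columns in $S$ by decreasing $|y_i|$, and give each draw of column $i$ the weight $|y_i|$. The first $j$ columns contain at most $2j$ repeated draws. Summation by parts shows that the repeated draws have total weight at most $2\|y_S\|_1$. The first draws of the rows therefore have total weight at least $6\|y_S\|_1$. The triangle inequality in each row now gives

$$4\|y_S\|_1\le\|Hy_S\|_1\le\|Hy\|_1+8\sum_{i\notin S}|y_i|,$$

which implies the lemma. □

### 5.2 The hidden equations

Define

$$w:=(a_1,\dots,a_{64b},\,1,2,4,\dots,2^{2b-1})\in\mathbb Z^{66b}.$$

We have $\sum_ja_j<4^b$ and $\|w\|_1\le2\cdot4^b$. Choose linearly independent integer vectors $\rho^1,\dots,\rho^h\in\ker H$. By Cramer's rule, we may take their entries to be at most $8^h$ in absolute value.

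Let $A_0$ be the $h\times132bh$ matrix whose $j$th row is $(\rho^j_1w^T,\dots,\rho^j_{2h}w^T)$. It has rank $h$. Put

$$Z:=\{z\in\mathbb Z^{132bh}\mid A_0z=0,\ \|z\|_\infty\le8\}.$$

**Lemma 5.3.** *Let $v\in\mathbb Z^{132bh}$ and $\sigma:=\sigma_Z(v)$. At least one of the following holds:*

1. $\|v\|_1\le9\cdot2^b\sigma$;
2. $\sigma\ge\alpha bh/6$;
3. $\|v\|_1\ge\alpha h4^b/8$.

*Proof.* Split $v$ into blocks $v^1,\dots,v^{2h}$ of length $66b$. Let $y_i$ be the last entry of $v^i$ divided by $2^{2b-1}$. Put

$$Z_0:=\{z\in\mathbb Z^{66b}\mid w^Tz=0,\ \|z\|_\infty\le8\},\qquad\sigma_i:=\sigma_{Z_0}(v^i).$$

The $\sigma_i$ are nonnegative integers, and $\sum_i\sigma_i\le\sigma$ because $Z_0^{2h}\subseteq Z$.

We first show that

$$\|v^i-y_iw\|_1\le3\sigma_i.\tag{5}$$

Write $v^i-y_iw=(p,q)$, where $p\in\mathbb R^{64b}$ and $q=(q_0,\dots,q_{2b-1})$. Then $q_{2b-1}=0$, and $z^Tv^i=z^T(p,q)$ for all $z\in Z_0$. A vector with entries $2,-1$ at two consecutive powers of two, and zeros elsewhere, is orthogonal to $w$. Every signed sum of these vectors lies in $Z_0$, so

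$$\sigma_i\ge\sum_{j=0}^{2b-2}|2q_j-q_{j+1}|\ge\|q\|_1.$$

Next, let $\eta_j:=\operatorname{sign}p_j$, and use a binary expansion to write $\sum_j\eta_ja_j=\sum_{j=0}^{2b-1}\zeta_j2^j$ with $\zeta_j\in\{0,\pm1\}$. Then $(\eta,-\zeta)\in Z_0$, so $\sigma_i\ge\|p\|_1-\|q\|_1$. These two bounds give (5).

Now let $z$ have the $i$th entry of $H^T\operatorname{sign}(Hy)$ in the last position of block $i$, for each $i$, and zeros elsewhere. Its entries are at most 8 in absolute value, and $A_0z=0$ because $H\rho^j=0$. Hence

$$\sigma\ge z^Tv=2^{2b-1}\|Hy\|_1.\tag{6}$$

Let $S:=\{i\mid|y_i|\ge2^{-b}\}$. There are three cases.

- Suppose $|S|\le\alpha h$. If $\sigma_i=0$, then $v^i=y_iw$ by (5), and $y_i$ is an integer because $w$ has an entry 1. It follows that $|y_i|\le2^{-b}\sigma_i$ for every $i\notin S$. Lemma 5.2 and (6) give $\|y\|_1\le4\cdot2^{-b}\sigma$. By (5),
$$\|v\|_1\le\|w\|_1\|y\|_1+3\sigma\le9\cdot2^b\sigma.$$
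- Suppose at least $\alpha h/2$ indices satisfy $2^{-b}\le|y_i|\le\frac12$. For each of them, (5) and Lemma 5.1 give $3\sigma_i\ge b$. Hence $\sigma\ge\alpha bh/6$.
- Otherwise, at least $\alpha h/2$ indices satisfy $|y_i|>\frac12$. The last entry of each such block exceeds $4^b/4$ in absolute value, so $\|v\|_1\ge\alpha h4^b/8$. □

To pass to binary variables, we use sixteen copies of each coordinate. Put $n_0:=2112bh$, let $A:=[A_0\ \cdots\ A_0]$ have sixteen blocks, and define

$$F_0:=\{x\in\{0,1\}^{n_0}\mid A(2x-\mathbf 1)=0\},\qquad\omega(u):=\max_{x\in F_0}u^T(x-\tfrac12\mathbf 1).$$

A binary vector $(x^1,\dots,x^{16})$ lies in $F_0$ exactly when $\sum_ix^i-8\cdot\mathbf 1\in Z$. The set $F_0$ is nonempty and has dimension at most $n_0-h$. Put $\gamma:=\alpha bh/96$, and note that $\gamma\ge2$.

**Lemma 5.4.** *Let $u\in\mathbb Z^{n_0}$ and $b4^{-b}\le\varepsilon\le2^{-b-8}$. Then $\varepsilon\|u\|_1\le\omega(u)$ or $\varepsilon\|u\|_1\ge\gamma$.*

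*Proof.* Write $u=(u^1,\dots,u^{16})$ and $v:=\sum_iu^i$. Every $z\in Z$ arises from a point of $F_0$. Averaging that point over all permutations of its blocks shows that $\frac12\mathbf 1+\frac1{16}(z,\dots,z)\in\operatorname{conv}F_0$. Hence

$$\sigma_Z(v)\le16\,\omega(u).$$

For $i\ne j$, the set $\operatorname{conv}F_0$ also contains every point with $x^i$ binary, $x^j=\mathbf 1-x^i$, and the other fourteen blocks equal to $\frac12\mathbf 1$. This gives $\|u^i-u^j\|_1\le2\omega(u)$, and so $\|u^i-v/16\|_1\le2\omega(u)$. Consequently

$$\|v\|_1\le\|u\|_1\le\|v\|_1+32\,\omega(u).$$

Apply Lemma 5.3 to $v$. In the first case $\|u\|_1\le2^{b+8}\omega(u)$, so $\varepsilon\|u\|_1\le\omega(u)$. In the second case $\omega(u)\ge\gamma$, so one of the two alternatives must hold. In the third case $\varepsilon\|u\|_1\ge\alpha bh/8\ge\gamma$. □

For $m\ge1$, define

$$X_\varepsilon:=\big(\tfrac12\mathbf 1+[-\varepsilon,\varepsilon]^{n_0}\big)\times\{\tfrac12\mathbf 1\}\subseteq\mathbb R^{n_0}\times\mathbb R^m.$$

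**Lemma 5.5.** *Let $R\subseteq[0,1]^{n_0+m}$ be a rational polytope containing $F_0\times\{0,\mathbf 1\}$ and $X_{1/2}$. If $0\le k\le2^{-29}b^2h$, then $R^{(k)}\supseteq X_\varepsilon$ for some $\varepsilon>0$.*

*Proof.* Put $\varepsilon_k:=2^{-b-8}(1-1/\gamma)^k$. For $k\le2^{-29}b^2h\le\gamma b/4$, we have

$$\varepsilon_k\ge2^{-b-8}e^{-2k/\gamma}\ge2^{-b-8}e^{-b/2}\ge b4^{-b}.$$

We show by induction that $R^{(k)}\supseteq X_{\varepsilon_k}$ in this range. The case $k=0$ is clear.

Assume the inclusion for $k$. Let $c=(u,u')$ be an integer vector, and put $\theta:=\frac12c^T\mathbf 1$ and $\beta:=\lfloor\sigma_{R^{(k)}}(c)\rfloor$. The integer points $F_0\times\{0,\mathbf 1\}$ and the cube $X_{\varepsilon_k}$ give, respectively,

$$\beta\ge\theta+\omega(u)\qquad\text{and}\qquad\beta\ge\theta+\varepsilon_k\|u\|_1-1.$$

Under either alternative of Lemma 5.4, it follows that $\beta\ge\theta+\varepsilon_{k+1}\|u\|_1$. Thus $X_{\varepsilon_{k+1}}$ satisfies every CG cut of $R^{(k)}$. □

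### 5.3 The polytopes

**Proposition 5.1.** *Let $d\ge0$, $h\ge1$ and $r\ge d+h$. Then $\kappa(r,d,h)\ge r/2$. If $h\le\lambda d$, then $\kappa(r,d,h)\ge r+\lambda d^2/h$.*

*Proof.* For the first bound, take any $d$-dimensional set $F\subseteq\{0,1\}^r$, and let $P:=\operatorname{conv}(F\cup M_1)$ with $m=r$. This polytope is full-dimensional, and its binary points are exactly $F$. Thus $\kappa_h(P)\ge1$. If $r\ge2$, Lemma 2.3 shows that $P^{(r-2)}$ contains the full-dimensional set $M_{r-1}$, so $\kappa_h(P)\ge r-1$.

Now let $h\le\lambda d$. Take $b:=\lfloor d/(2112h)\rfloor\ge2^{-12}d/h\ge2^{48}$. Then $n_0\le d$ and $m:=r-n_0\ge h$. By adding binary points one at a time, we can choose

- a set $F_1$ with $F_0\subseteq F_1\subseteq\{0,1\}^{n_0}$ and $\dim F_1=n_0-h$;
- a set $G$ with $\{0,\mathbf 1\}\subseteq G\subseteq\{0,1\}^m$ and $\dim G=d-n_0+h$, since this number lies between 1 and $m$.

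Put

$$F:=F_1\times G,\qquad P:=\operatorname{conv}\big(F\cup(\{0,1\}^{n_0}\times M_1)\big).$$

The binary points of $P$ are exactly $F$, and $\dim F=d$. Also $\dim P=r$, because $G\cup M_1$ is full-dimensional in $\mathbb R^m$.

By Lemma 2.3 and convexity, $R:=P^{(m-1)}$ contains $X_{1/2}$. Apply Lemma 5.5 with $k=\lfloor2^{-29}b^2h\rfloor$. The polytope $P^{(m-1+k)}$ contains $F$ and some $X_\varepsilon$ with $\varepsilon>0$, so its dimension is at least $n_0+\dim G=d+h$. Therefore

$$\kappa_h(P)\ge m+k\ge r-2112bh+2^{-29}b^2h-1\ge r+2^{-30}b^2h\ge r+\lambda\frac{d^2}{h}.\qquad\square$$

The polytopes above may have exponentially many facets. A short big-M formulation already gives $\Omega(n^2/h)$ rounds.

**Proposition 5.2.** *Let $1\le h\le\lambda n$. There is a polytope $P\subseteq[0,1]^n$, defined by the variable bounds and $4h$ inequalities with $O(n)$-bit integer coefficients, with the following properties.*

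1. *$F\ne\emptyset$ and $\dim F\le n-h$.*
2. *For every $k\le\lambda n^2/h$, the polytope $P^{(k)}$ is full-dimensional, so affine FR applied to it makes no reduction.*
3. *Consider any SDP relaxation of $F$ that includes the constraints $Y_{ii}=Y_{0i}$ and the linearized pairwise products of the $4h$ inequalities. All its feasible matrices have rank at most $n+1-h$, so it fails Slater's condition.*

*Proof.* Take $b:=\lfloor(n-1)/(2112h)\rfloor\ge2^{-12}n/h\ge2^{48}$ and $m:=n-n_0\ge1$. Let $\ell_j(x)$ be the $j$th entry of $A(2x-\mathbf 1)$, and let $K$ be twice the largest $\ell_1$-norm of a row of $A$. Define

$$P:=\{(x,\xi)\in[0,1]^{n_0}\times[0,1]^m\mid|\ell_j(x)|\le K\xi_1,\ \ |\ell_j(x)|\le K(1-\xi_1),\ \ j=1,\dots,h\}.$$

The entries of $A$ are at most $8^h4^b$ in absolute value, so all coefficients have $O(n)$ bits.

Either binary value of $\xi_1$ forces $\ell_j(x)=0$ for all $j$. Hence $F=F_0\times\{0,1\}^m$, which proves the first claim.

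The polytope $P$ contains $X_{1/2}$, and $\lambda n^2/h\le2^{-29}b^2h$. Since $F\cup X_\varepsilon$ is full-dimensional for $\varepsilon>0$, Lemma 5.5 proves the second claim.

For the third claim, observe that

$$(K\xi_1-\ell_j)\big(K(1-\xi_1)+\ell_j\big)+(K\xi_1+\ell_j)\big(K(1-\xi_1)-\ell_j\big)=2K^2\xi_1(1-\xi_1)-2\ell_j^2.$$

Let $u_j\in\mathbb R^{n+1}$ be the coefficient vector of $\ell_j$. After linearization, the left-hand side is nonnegative and the term $\xi_1(1-\xi_1)$ vanishes. Thus $u_j^TYu_j\le0$, and so $Yu_j=0$, for every feasible $Y$. The vectors $u_1,\dots,u_h$ are linearly independent, which gives the rank bound. □

## 6 Conclusion

We have determined the worst-case rate at which CG cuts reduce the defect of affine FR on feasible binary programs. Apart from a cost proportional to $\dim P$, bringing the defect below $h$ takes $\Theta((\dim F)^2/h)$ rounds. The expectation that equations are easier to obtain than facets is therefore correct while many equations remain hidden, and it fails for the last one.

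The results concern pure binary programs and CG cuts, and the constants are far from practical. In Proposition 5.2, a single disjunction on $\xi_1$ reveals all $h$ equations $\ell_j=0$, although $\Omega(n^2/h)$ rounds of CG cuts reveal none. We have not determined the corresponding rates for split cuts or for mixed-binary programs.

## References

[1] G. Averkov, M. Conforti, A. Del Pia, M. Di Summa, and Y. Faenza, *On the convergence of the affine hull of the Chvátal–Gomory closures*, SIAM Journal on Discrete Mathematics, 27 (2013), pp. 1492–1502.

[2] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, *Combining geometry and combinatorics: a unified approach to sparse signal recovery*, in 46th Annual Allerton Conference on Communication, Control, and Computing, 2008, pp. 798–805.

[3] A. Bockmayr, F. Eisenbrand, M. Hartmann, and A. S. Schulz, *On the Chvátal rank of polytopes in the 0/1 cube*, Discrete Applied Mathematics, 98 (1999), pp. 21–27.

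[4] J. M. Borwein and H. Wolkowicz, *Facial reduction for a cone-convex programming problem*, Journal of the Australian Mathematical Society, 30 (1981), pp. 369–380.

[5] V. Chvátal, *Edmonds polytopes and a hierarchy of combinatorial problems*, Discrete Mathematics, 4 (1973), pp. 305–337.

[6] V. Chvátal, W. Cook, and M. Hartmann, *On cutting-plane proofs in combinatorial optimization*, Linear Algebra and its Applications, 114/115 (1989), pp. 455–499.

[7] A. Del Pia, *A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube*, arXiv:2609.32210, (2026).

[8] F. Eisenbrand, *On the membership problem for the elementary closure of a polyhedron*, Combinatorica, 19 (1999), pp. 297–300.

[9] F. Eisenbrand and A. S. Schulz, *Bounds on the Chvátal rank of polytopes in the 0/1-cube*, Combinatorica, 23 (2003), pp. 245–261.

[10] H. Hu, B. Smith, and M. Xu, *Face identification via polyhedral relaxations for binary programs: a comparison with factor-width partial facial reduction*, arXiv:2608.15676, (2026).

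[11] H. Hu and M. Xu, *A primal approach to facial reduction for SDP relaxations of combinatorial optimization problems*, arXiv:2607.26514, (2026).

[12] H. Hu and B. Yang, *Affine FR: an effective facial reduction algorithm for semidefinite relaxations of combinatorial problems*, preprint, (2023). Revised as *Affine facial reduction for semidefinite relaxations of binary and mixed-binary optimization problems*, arXiv:2402.11796.

[13] T. Rothvoß and L. Sanità, *0/1 polytopes with quadratic Chvátal rank*, Operations Research, 65 (2017), pp. 212–220.

[14] W. M. Schmidt, *Diophantine Approximations and Diophantine Equations*, Lecture Notes in Mathematics 1467, Springer, 1991.

[15] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[16] L. Tunçel, *On the Slater condition for the SDP relaxations of nonconvex sets*, Operations Research Letters, 29 (2001), pp. 181–186.
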